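\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{On the exact matching of Poisson and Gaussian experiments and its cost in Le Cam distance}
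\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that one observation from $\mathrm{Poisson}(\lambda)$, $\mathrm{Normal}(\lambda,\lambda)$ or $\mathrm{Normal}(\sqrt{\lambda},1/4)$ can be randomized, without knowledge of $\lambda$, so that the three outputs have exactly the same law for every $\lambda>0$. This law is within $\OO(\lambda^{-1/3})$ of $\mathrm{Normal}(\lambda,\lambda)$ in total variation. We then study the least information, measured by the Le Cam distance over $\lambda\geq\lambda_0$, that must be given up to match two of these experiments within total variation $\eta$, as $\lambda_0\to\infty$. For $\eta=0$, it is asymptotic to a constant times $\lambda_0^{-1/3}$. The constant is the value of an extremal problem for the Airy equation, which we bound but do not evaluate. For $\eta=\lambda_0^{-1/2}e^{-\ell}$ with $1\ll\ell\ll\lambda_0^{1/3}$, it is asymptotic to an explicit constant times $\sqrt{\ell/\lambda_0}$. These results show how far, and at what cost, the error of order $\lambda_0^{-1/2}$ in \citet{Ouimet2021} can be reduced.
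\end{abstract}

\end{frontmatter}

\section{Introduction}

For $\lambda>0$, consider the laws
\[
\PP_\lambda=\mathrm{Poisson}(\lambda),\qquad \QQ_\lambda=\mathrm{Normal}(\lambda,\lambda),\qquad \QQ^\star_\lambda=\mathrm{Normal}(\sqrt\lambda,1/4),
\]
and let $\mathscr P$, $\mathscr Q$, $\mathscr Q^\star$ be the corresponding experiments with parameter set $[\lambda_0,\infty)$. \citet{Ouimet2021} proved that a Poisson count jittered by a uniform variable is within $C\lambda^{-1/2}$ of $\QQ_\lambda$ in total variation. His Theorem~3.2 and Corollary~3.3 give
\begin{equation}\label{eq:source}
\Delta(\sE,\sE')\leq C\lambda_0^{-1/2},\qquad \sE,\sE'\in\{\mathscr P,\mathscr Q,\mathscr Q^\star\},
\end{equation}
where $\Delta$ is the Le Cam distance. The jitter is undone by rounding, so it costs no information, and it is applied to only one of the two observations. We ask how far the error can be reduced when both observations may be randomized, and how much information must then be given up.

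Our first goal is to show that the error can be removed entirely (Section~\ref{sec:exact}). Our second goal is to find the optimal cost (Section~\ref{sec:cost}). For the pair $(\mathscr P,\mathscr Q)$, the least loss in Le Cam distance that buys an error of at most $\lambda_0^{-1/2}e^{-\ell}$ is asymptotic, as $\lambda_0\to\infty$, to
\[
\frac{1}{2\sqrt{\pi e}}\sqrt{\frac{\ell}{\lambda_0}}\quad\text{if }1\ll\ell\ll\lambda_0^{1/3},
\qquad\quad
\frac{2^{-2/3}\,v_*}{\sqrt{2\pi e}}\,\lambda_0^{-1/3}\quad\text{if }\lambda_0^{1/3}\ll\ell\leq\infty,
\]
where $v_*\in(\frac12,3]$ is defined in \eqref{eq:vstar}.

\begin{remark}
We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and $T\mu$ for the image of $\mu$ under a Markov kernel $T$. The deficiency $\delta(\{\mu_\lambda\},\{\nu_\lambda\})$ is $\inf_T\sup_{\lambda\geq\lambda_0}\|T\mu_\lambda-\nu_\lambda\|$, and $\Delta$ is the larger of the two deficiencies. We put $\hat f(t)=\int e^{itx}f(x)\,\rd x$ and $\jb{z}=(1+z^2)^{1/2}$. The standard normal density is $\phi$, so $\phi(1)=(2\pi e)^{-1/2}$. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The constants $c,C$, and those implied by $\OO(\cdot)$, may depend on quantities declared fixed, but never on $\lambda$, $\lambda_0$ or $\ell$.
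\end{remark}

\section{An exact matching theorem for the Poisson and Gaussian distributions}\label{sec:exact}

Kernels that carry count data to approximately Gaussian data were built by \citet{Carter2002}, \citet{BCLZ2004} and \citet{Ouimet2021}, among others. On the question of optimality, \citet{Mammen1987} studied the best local Gaussian approximation of a one-dimensional exponential family, and \citet{RSH2018} found matching upper and lower bounds for the Le Cam distance between Poisson intensity estimation and Gaussian white noise. In these works, one experiment is randomized and compared with the other, and an error remains. \citet{TP2023} compare the total variation distances that a pair of input laws induces at the outputs of Poisson and Gaussian channels. We know of no earlier result on the best common randomization of Poisson and Gaussian experiments.

Two ideas in our construction are borrowed. The first is to solve the simulation problem with a signed kernel and then repair its sign, as in \citet{LBP2024}, who make the repair by truncation. The second is that convolution with a sufficiently wide density can make a signed function positive, which goes back to \citet{RS1983}. Here the experiments are not location families, so the width of the noise must vary with the observation, and the main task is to keep that width minimal.

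It is convenient to index the experiments by $q\in\{\frac12,1,2\}$:
\[
(\sE_{1/2},\sE_1,\sE_2)=(\mathscr Q^\star,\mathscr P,\mathscr Q),\qquad X_{1/2}=Y^\star|Y^\star|,\quad X_1\sim\PP_\lambda,\quad X_2\sim\QQ_\lambda,
\]
where $Y^\star\sim\QQ_\lambda^\star$. Since $Y^\star\mapsto X_{1/2}$ is a bijection, we take $X_q$ as the observation in $\sE_q$, and we denote its law by $\PP_{q,\lambda}$.

\begin{theorem}[Exact matching]\label{thm:exact}
There are Markov kernels $T_{1/2},T_1,T_2$ with values in $\R$, not depending on $\lambda$, such that for every $\lambda>0$,
\[
T_{1/2}\PP_{1/2,\lambda}=T_1\PP_{1,\lambda}=T_2\PP_{2,\lambda}=:\MM_\lambda
\qquad\text{and}\qquad \|\MM_\lambda-\QQ_\lambda\|\leq C\lambda^{-1/3}.
\]
\end{theorem}

\begin{remark}
Take any decision rule in one of the three experiments, with a loss in $[0,1]$. By the theorem and \eqref{eq:source}, there are rules in all three experiments that share a single risk function, which is within $C\lambda_0^{-1/3}$ of the original one on $[\lambda_0,\infty)$.

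Nothing of this kind follows from asymptotic equivalence alone. The experiment $\{\QQ_{\lceil\lambda\rceil}\}$ is also within $C\lambda_0^{-1/2}$ of $\mathscr P$. But $\lambda\mapsto T\PP_\lambda(B)$ is analytic, while $\lambda\mapsto T'\QQ_{\lceil\lambda\rceil}(B)$ is constant on intervals. Every common randomization of these two experiments is therefore totally uninformative.
\end{remark}

We begin with the signed kernels. For complex $w$ near $0$, let
\begin{equation}\label{eq:Psi}
\Psi_q(w)=\int_0^w(1+qs)^{-1/q}\,\rd s=w-\frac{w^2}{2}+\frac{1+q}{6}w^3-\frac{(1+q)(1+2q)}{24}w^4+\OO(|w|^5).
\end{equation}
For $q=\frac12,1,2$, the inverse function $B_q(u)$ equals $u/(1-u/2)$, $e^u-1$ and $u+u^2/2$, respectively. Thus
\[
B_q(u)=u+\frac{u^2}{2}+\beta_qu^3+\OO(|u|^4),\qquad \beta_q:=\frac{2-q}{6},
\]
and the moment generating functions are
\begin{equation}\label{eq:mgf}
\EE e^{u|X_{1/2}|}=(1-u/2)^{-1/2}e^{\lambda B_{1/2}(u)},\qquad \EE e^{uX_q}=e^{\lambda B_q(u)},\quad q=1,2.
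\end{equation}
For $x\geq0$, define
\[
e_{1/2}(x,w)=\frac{e^{x\Psi_{1/2}(w)}}{\sqrt{1+w/2}},\qquad e_1(x,w)=e^{x\Psi_1(w)},\qquad e_2(x,w)=\frac{\cosh(x\sqrt{1+2w})}{\cosh x}.
\]
These are unbiased estimators of the same quantity:
\begin{equation}\label{eq:unbiased}
\EE\, e_q(|X_q|,w)=e^{\lambda w},\qquad\lambda>0.
\end{equation}
For $q=\frac12,1$, this is \eqref{eq:mgf}. For $q=2$, it follows from the identity $\EE f(X_2)=e^{-\lambda/2}\,\EE[f(V)\cosh V]$, valid for even $f$ and $V\sim\mathrm{Normal}(0,\lambda)$.

Take $w(t)=it-t^2/2-t^4$. By \eqref{eq:Psi},
\[
h_q(t):=\Psi_q(w(t))-it=i\beta_qt^3-\Big(\frac98-\frac{(1+q)(5-2q)}{24}\Big)t^4+\OO(|t|^5).
\]
The bracket is at least $7/8$, so we can fix a small $t_0>0$ such that $\re h_q(t)\leq-t^4/2$ for $|t|\leq2t_0$. Let $R_{q,x}$ and $W_\lambda$ be the real Schwartz functions with
\[
\hat R_{q,x}(t)=\chi(t/t_0)\,e_q(x,w(t)),\qquad \hat W_\lambda(t)=\chi(t/t_0)\,e^{\lambda w(t)}.
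\]
Both have integral $1$. The functions $R_{q,x}$ are bounded uniformly in $x$, and \eqref{eq:unbiased} gives
\begin{equation}\label{eq:signed}
\EE\,R_{q,|X_q|}(v)=W_\lambda(v),\qquad v\in\R,\ \lambda>0.
\end{equation}
So the three experiments have a common image under signed kernels. It remains to make these kernels positive by one further smoothing, the same for all $q$.

Let $\cG$ be the class of smooth functions $g:\R\to\R$ with $|g^{(j)}(z)|\leq C_j\jb{z}^{-4-j}$ for all $j\geq0$. Write $g\succ0$ when $\inf_z\jb{z}^4g(z)>0$. Define the Airy operators $\cA_\alpha$ by $\widehat{\cA_\alpha g}(\tau)=e^{i\alpha\tau^3}\hat g(\tau)$. Then
\begin{equation}\label{eq:airy}
\cA_\alpha g=k^\alpha*(1-\partial^2)^7g,\qquad\text{where }\hat k^\alpha(\tau)=e^{i\alpha\tau^3}\jb{\tau}^{-14}.
\end{equation}
Their basic properties are collected in Lemma~\ref{lem:airy}. For $N\geq8$, put
\[
\sigma(v)=(N^2+v^2)^{1/6},\qquad r(v)=v/\sigma(v)^3\in(-1,1).
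\]
The next lemma says that, on the scale $\sigma$, the signed kernel acts as an Airy operator. The error is relative to $\jb{z}^{-4}$, so it is controlled in the tails as well.

\begin{lemma}\label{lem:local}
Fix $g\in\cG$ and $\zeta\in C^\infty([-1,1])$, and let $s(v,y)=\zeta(r(v))\,\sigma(v)^{-1}g\big((y-v)/\sigma(v)\big)$. Then, as $N\to\infty$, uniformly in $x\geq0$ and $y\in\R$,
\[
\sigma(x)\int R_{q,x}(v)\,s(v,y)\,\rd v=\zeta(r(x))\,(\cA_{\beta_qr(x)}g)(z)+\oo(\jb{z}^{-4}),\qquad z:=\frac{y-x}{\sigma(x)}.
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(x)\geq N^{1/3}$ and $r=r(x)$. The constants below do not depend on $N$, $x$ or $y$. We have
\[
e^{-itx}\hat R_{q,x}(t)=A_q(t)e^{xh_q(t)}+n_x(t),
\]
where $A_q$ is smooth, supported in $[-2t_0,2t_0]$, and $A_q(0)=1$. The term $n_x$ vanishes unless $q=2$, in which case
\[
n_x(t)=\chi(t/t_0)\,\frac{e^{-x(\Psi_2(w(t))+it)}-e^{xh_2(t)}}{1+e^{2x}}.
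\]
Thus $n_x(0)=0$, and each derivative of $n_x$ is bounded uniformly in $x$.

Let $M(\tau)=e^{-i\tau x/\sigma}\hat R_{q,x}(\tau/\sigma)$ and $H(\tau)=xh_q(\tau/\sigma)$. For $|\tau|\leq 2t_0\sigma$, we have $H(\tau)=i\beta_qr\tau^3+\OO(\tau^4/\sigma)$ and $\re H\leq-r\tau^4/(2\sigma)$, and every derivative of $H$ of positive order is $\OO(1+r\tau^2)$. Since $(1+r\tau^2)^le^{-r\tau^4/(2\sigma)}\leq C_l\,\sigma^{l/2}$, it follows that
\[
|M^{(n)}(\tau)|\leq C_{j,l}\,\jb{\tau}^{2j}\sigma^{l/2},\qquad n\leq j+l.
\]
Define $k$ by $\hat k(\tau)=M(\tau)\jb{\tau}^{-14}$. Integrating by parts $6+l$ times in the inversion formula, with $j=6$, we obtain
\begin{equation}\label{eq:kbounds}
|k(u)|\leq C\jb{u}^{-6}\quad\text{for all }u,\qquad |k(u)|\leq C_l\,|u|^{-l/2}\quad\text{for }|u|\geq\sigma\text{ and every }l.
\end{equation}
For each $\tau$, the difference $M(\tau)-e^{i\beta_qr\tau^3}$ tends to $0$ uniformly in $x$. Hence $\sup_u|k(u)-k^{\beta_qr}(u)|\to0$. By \eqref{eq:kbounds} and Lemma~\ref{lem:airy}(a),
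\begin{equation}\label{eq:kconv}
\int\jb{u}^4\,|k(u)-k^{\beta_qr}(u)|\,\rd u\to0\quad\text{uniformly in }x.
\end{equation}

Since $\sigma R_{q,x}(x+\sigma u)=(1-\partial^2)^7k(u)$, the left-hand side in the lemma equals $\int k\,(1-\partial^2)^7F$, where
\[
F(u)=\zeta(r(x+\sigma u))\,a(u)\,g\big(a(u)(z-u)\big),\qquad a(u)=\frac{\sigma}{\sigma(x+\sigma u)}.
\]
We compare $F$ with $F_0(u)=\zeta(r)g(z-u)$. The function $v\mapsto\sigma(v)^3$ is $1$-Lipschitz, and
\[
|\partial_v^j\,\sigma(v)^{-1}|\leq C_j\,\sigma(v)^{-1-3j},\qquad|\partial_v^j\,r(v)|\leq C_j\,\sigma(v)^{-3j}.
\]
For $|u|\leq\sigma$, the functions $a(u)-1$ and $r(x+\sigma u)-r$, and their derivatives, are therefore $\OO(1/\sigma)$. For $|u|>\sigma$, the functions $a$, $1/a$ and the derivatives of $a$ and $r(x+\sigma u)$ are bounded by powers of $|u|$. When $F$ is differentiated, each factor $z-u$ comes with a derivative of $g$, and is absorbed by the definition of $\cG$. Using $\jb{z-u}^{-4}\leq4\jb{z}^{-4}\jb{u}^4$, we get, for $j\leq14$ and some absolute constant $p$,
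\[
|F^{(j)}(u)-F_0^{(j)}(u)|\leq C\jb{z}^{-4}\cdot
\begin{cases}\sigma^{-1}\jb{u}^4,&|u|\leq\sigma,\\ |u|^p,&|u|>\sigma.\end{cases}
\]
By \eqref{eq:kbounds}, replacing $F$ with $F_0$ changes the integral by $\OO(\sigma^{-1}\jb{z}^{-4})$. By \eqref{eq:kconv}, replacing $k$ with $k^{\beta_qr}$ then changes it by $\oo(\jb{z}^{-4})$. The conclusion follows from \eqref{eq:airy}.
\end{proof}

Two elementary estimates will be used repeatedly. If $f$ is a finite signed measure and $d(t)=e^{-i\lambda t}\hat f(t)$ satisfies $d,d'\in L^2$, then the Cauchy--Schwarz inequality with weight $1+(y-\lambda)^2/\lambda$ and Plancherel's identity give
\begin{equation}\label{eq:fourier}
\|f\|_1\leq C\big(\lambda^{1/4}\|d\|_2+\lambda^{-1/4}\|d'\|_2\big).
\end{equation}
Also, Taylor's formula and $\|\phi''\|_1=4\phi(1)$ give
\begin{equation}\label{eq:taylor}
\tfrac12\|\phi(\cdot-h)-\phi+h\phi'\|_1\leq\phi(1)h^2,\qquad h\in\R.
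\end{equation}

\begin{lemma}\label{lem:match}
Let $\mathcal I\subseteq\{\frac12,1,2\}$ be nonempty. Fix $g\in\cG$ with $\int g=1$, $\int zg(z)\,\rd z=0$ and $\cA_{\beta_q}g\succ0$ for all $q\in\mathcal I$. Then there are Markov kernels $T_q$, $q\in\mathcal I$, such that $\MM_\lambda=T_q\PP_{q,\lambda}$ does not depend on $q$, for any $\lambda>0$, and
\[
\|\MM_\lambda-\QQ_\lambda\|=\Big(\phi(1)\int z^2g(z)\,\rd z+\oo(1)\Big)\lambda^{-1/3},\qquad\lambda\to\infty.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:airy}(a), there is $r_0\in(0,1)$ such that $\cA_{\beta_qr}g\geq c\jb{\cdot}^{-4}$ for $r\in[r_0,1]$ and $q\in\mathcal I$. Choose a smooth $\zeta:[-1,1]\to[0,1]$ that vanishes below $r_0$ and equals $1$ near $1$. With $G$ as in Lemma~\ref{lem:airy}(b), put $g_r=(1-\zeta(r))G+\zeta(r)g$. Then $\cA_{\beta_qr}g_r\geq c\jb{\cdot}^{-4}$ for all $r\in[0,1]$. Define
\[
s(v,y)=\frac{1}{\sigma(v)}\,g_{r(v)}\Big(\frac{y-v}{\sigma(v)}\Big),\qquad T_q(x,\rd y)=\Big(\int R_{q,|x|}(v)\,s(v,y)\,\rd v\Big)\rd y.
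\]
Apply Lemma~\ref{lem:local} to the two terms of $g_r$, and fix $N$ so large that these densities are positive for all $x$ and $y$. They integrate to $1$, because $s(v,\cdot)$ and $R_{q,|x|}$ do. Since $s(\cdot,y)$ is integrable, \eqref{eq:signed} and Fubini's theorem show that $T_q\PP_{q,\lambda}$ has density $\int W_\lambda(v)s(v,y)\,\rd v$, whatever $q\in\mathcal I$ is.

By \eqref{eq:fourier}, $W_\lambda$ is within $\OO(1/\lambda)$ in $L^1$ of the density of $\QQ_\lambda$. The norms $\|s(v,\cdot)\|_1$ are bounded. For large $\lambda$ and $|v-\lambda|\leq\lambda/2$, we have $g_{r(v)}=g$ and
\[
\big\|s(v,\cdot)-\lambda^{-1/3}g\big((\cdot-v)/\lambda^{1/3}\big)\big\|_1=\OO\big((1+|v-\lambda|)/\lambda\big).
\]
After centering at $\lambda$ and scaling by $\sqrt\lambda$, the density of $\MM_\lambda$ is therefore within $\OO(\lambda^{-1/2})$ in $L^1$ of $\int\phi(\cdot-\lambda^{-1/6}z)g(z)\,\rd z$. By \eqref{eq:taylor} and dominated convergence, this function equals
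\[
\phi+\tfrac12\lambda^{-1/3}\phi''\int z^2g(z)\,\rd z+\oo(\lambda^{-1/3})\quad\text{in }L^1.
\]
The second moment of $g$ is positive by Lemma~\ref{lem:airy}(a), and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:match} with $\mathcal I=\{\frac12,1,2\}$ and $g=G$. For bounded $\lambda$, the inequality holds once $C$ is enlarged.
\end{proof}

\section{The cost of matching in Le Cam distance}\label{sec:cost}

Fix $q<q'$ in $\{\frac12,1,2\}$. For $\eta\geq0$, define the \emph{cost of matching}
\[
\rho(\lambda_0,\eta):=\inf\Big\{\max\big\{\Delta(T\sE_q,\sE_q),\,\Delta(T'\sE_{q'},\sE_{q'})\big\}\ :\ \sup_{\lambda\geq\lambda_0}\|T\PP_{q,\lambda}-T'\PP_{q',\lambda}\|\leq\eta\Big\}.
\]
The infimum runs over all pairs of Markov kernels with values in a common standard Borel space. In this notation, the jittering bound of \citet{Ouimet2021} shows that $\rho(\lambda_0,C\lambda_0^{-1/2})=0$ for the pair $(\mathscr P,\mathscr Q)$. Put
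\[
\kappa:=\frac{q'-q}{2},\qquad\beta:=\beta_q-\beta_{q'}=\frac\kappa3,
\]
so that $\kappa=\frac12,\frac14,\frac34$ for the pairs $(\mathscr P,\mathscr Q)$, $(\mathscr Q^\star,\mathscr P)$, $(\mathscr Q^\star,\mathscr Q)$. Finally, let
\begin{equation}\label{eq:vstar}
v_*:=\inf\big\{\mathrm{Var}(\mu):\ \hat\mu(t)\text{ and }e^{it^3/3}\hat\mu(t)\text{ are both characteristic functions}\big\}.
\end{equation}
This is the least variance of a solution of the Airy equation that is a probability measure at two prescribed times. Lemma~\ref{lem:vstar} shows that $\frac12<v_*\leq3$.

\begin{theorem}[Optimal cost]\label{thm:cost}
Let $\lambda_0\to\infty$ along any sequence, and let $\eta=\lambda_0^{-1/2}e^{-\ell}$, where $\ell\in(0,\infty]$ may vary along the sequence.
\begin{enumerate}
\item[(i)] If $\ell\to\infty$ and $\ell=\oo(\lambda_0^{1/3})$, then
\[
\rho(\lambda_0,\eta)=(1+\oo(1))\,\frac{\kappa}{\sqrt{\pi e}}\sqrt{\frac{\ell}{\lambda_0}}.
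\]
\item[(ii)] If $\ell/\lambda_0^{1/3}\to\infty$, and in particular if $\eta=0$, then
\[
\rho(\lambda_0,\eta)=(1+\oo(1))\,\frac{\kappa^{2/3}\,v_*}{\sqrt{2\pi e}}\,\lambda_0^{-1/3}.
\]
\end{enumerate}
\end{theorem}

For $\ell\asymp\lambda_0^{1/3}$ we obtain only the order of the cost.

\begin{corollary}\label{cor:order}
There are $c,C,\lambda_*,\ell_*>0$ such that, for all $\lambda_0\geq\lambda_*$ and $\ell\in[\ell_*,\infty]$,
\[
c\min\big\{\sqrt{\ell/\lambda_0},\,\lambda_0^{-1/3}\big\}\leq\rho(\lambda_0,\lambda_0^{-1/2}e^{-\ell})\leq C\min\big\{\sqrt{\ell/\lambda_0},\,\lambda_0^{-1/3}\big\}.
\]
\end{corollary}

\begin{proof}
Otherwise, the ratio of $\rho$ to the minimum tends to $0$ or $\infty$ along a sequence with $\lambda_0,\ell\to\infty$. By Theorem~\ref{thm:cost}, we may assume that $\ell/\lambda_0^{1/3}$ has a finite positive limit. Since $\rho$ is nondecreasing in $\ell$, part (ii) shows that $u:=\lambda_0^{1/3}\rho$ is bounded, so $u\to0$. Part (i), applied to the smaller value $\ell'=\lambda_0^{1/3}\max\{u,\lambda_0^{-1/6}\}$, gives $u\geq c\max\{u,\lambda_0^{-1/6}\}^{1/2}$. This is impossible.
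\end{proof}

\begin{remark}
By \eqref{eq:source}, the two losses in the definition of $\rho$ differ by $\OO(\lambda_0^{-1/2})$ when $\eta\leq\lambda_0^{-1/2}$. So Theorem~\ref{thm:cost} also holds with their minimum in place of their maximum: neither experiment can be spared. Taking $T'$ to be the identity shows that $\rho(\lambda_0,\eta)\leq2\Delta(\sE_q,\sE_{q'})$ for $\eta>\Delta(\sE_q,\sE_{q'})$. Hence Corollary~\ref{cor:order} also implies that the order in \eqref{eq:source} is sharp for distinct experiments, in line with \citet{Mammen1987} and \citet{RSH2018}.
\end{remark}

The rest of this section proves Theorem~\ref{thm:cost}. We fix $\gamma\in(0,\frac14)$, and we let $\gamma\to0$ at the end of each argument.

\subsection{Upper bounds}

By \eqref{eq:source} and the triangle inequality, any pair $T,T'$ that achieves an error of at most $\eta\leq\lambda_0^{-1/2}$ satisfies
\begin{equation}\label{eq:reduce}
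\rho(\lambda_0,\eta)\leq\sup_{\lambda\geq\lambda_0}\|T\PP_{q,\lambda}-\QQ_\lambda\|+C\lambda_0^{-1/2}.
\end{equation}

\begin{proof}[Proof of the upper bound in (ii)]
Take $f$ from Lemma~\ref{lem:airy}(c) with $\alpha=\beta$, and let $g=\cA_{-\beta_{q'}}f\in\cG$. Then $\cA_{\beta_{q'}}g=f\succ0$ and $\cA_{\beta_q}g=\cA_\beta f\succ0$. Moreover, $g$ has integral $1$, mean $0$ and second moment at most $\kappa^{2/3}v_*+\gamma$. Apply Lemma~\ref{lem:match} with $\mathcal I=\{q,q'\}$, and then \eqref{eq:reduce}.
\end{proof}

In case (i), we match the characteristic functions only up to a frequency $\theta$. The noise is made of rare jumps of size about $1/\theta$. Their law comes from the Fourier series of the triangular wave, as in the classical proof of Bernstein's inequality; see \citet[Chapter~11]{Boas1954}.

\begin{proof}[Proof of the upper bound in (i)]
Let $\theta^2=2\ell/((1-3\gamma)\lambda_0)$, so that $\theta\to0$.

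\emph{Step 1: two L\'evy processes.} Let $y_k=\pi/2+2\pi k$ for $k\in\mathbb Z$, and
\[
F_0(\tau)=\sum_{k\in\mathbb Z}y_k^{-4}\big(e^{i\tau y_k}-1-i\tau y_k\big).
\]
Two integrations by parts give $\int_0^1\frac12(1-\tau+i\tau)e^{-i\tau y_k}\,\rd\tau=y_k^{-2}$. Hence $-F_0''(\tau)=\frac12(1-|\tau|+i\tau)$ on $[-1,1]$. Since $F_0''(\tau+1)=iF_0''(\tau)$, the function $F_0''$ is continuous and piecewise linear. Moreover, $F_0(\tau)-F_0(-\tau)=-i\tau^3/6$ on $[-1,1]$.

Let $G_1(y)=\frac2\pi\jb{y}^{-4}$. This density has variance $1$, and $\hat G_1(\tau)=(1+|\tau|)e^{-|\tau|}$. Put
\[
F(\tau)=6\beta F_0(-\tau)+\gamma(\hat G_1(\tau)-1),\qquad\tilde F(\tau)=6\beta F_0(\tau)+\gamma(\hat G_1(\tau)-1).
\]
These are the characteristic exponents of centered L\'evy processes with variance $\kappa+\gamma$ per unit time, and $\tilde F(\tau)=F(\tau)-i\beta\tau^3$ on $[-1,1]$. Define
\[
\psi(t)=it+\theta^3F(t/\theta),\qquad K(\tau)=\chi(\tau)\,\theta^{-3}\Big[\Psi_{q'}\big(B_q(\psi(\theta\tau))\big)-\psi(\theta\tau)+i\beta\theta^3\tau^3\Big].
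\]
We have $\Psi_{q'}(B_q(u))=u+\beta u^3+\OO(|u|^4)$ and $\psi(\theta\tau)=\theta(i\tau+\theta^2F(\tau))$. So $K$ is $C^2$, compactly supported and smooth between consecutive integers, where it is $\OO(\theta)$ together with its first four derivatives. Also $K(0)=K'(0)=0$ and $K(-\tau)=\overline{K(\tau)}$. Consequently,
\[
K(\tau)=\int(e^{i\tau y}-1-i\tau y)\,b(y)\,\rd y\qquad\text{with $b$ real and }|b(y)|\leq C\theta\jb{y}^{-4}.
\]
For small $\theta$ we have $\gamma G_1+b\geq0$. Then $\tilde\psi(t)=it+\theta^3(\tilde F+K)(t/\theta)$ is the exponent of a L\'evy process, and by construction
\begin{equation}\label{eq:lowfreq}
B_{q'}(\tilde\psi(t))=B_q(\psi(t)),\qquad|t|\leq\theta.
\end{equation}
Let $J,\tilde J$ be L\'evy processes with exponents $\psi,\tilde\psi$. Both have mean $1$ and variance $\OO(\theta)$ per unit time. Therefore
\begin{equation}\label{eq:psibounds}
|\psi(t)-it|\leq C\theta t^2,\qquad|\psi'(t)-i|\leq C\theta|t|,\qquad\text{and likewise for }\tilde\psi.
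\end{equation}

\emph{Step 2: the kernels and the error.} Fix a small $t_1>0$, and let $U$ have characteristic function $(1-|t|/t_1)_+$. Let $U'=J(Z^2/4)$ with $Z$ standard normal if $q=\frac12$, and let $U'=0$ if $q=1$. With all ingredients independent, the two outputs are
\[
D=J(|X_q|)+U,\qquad D'=\tilde J(|X_{q'}|)+U+U'.
\]
By \eqref{eq:mgf}, their characteristic functions are $a(t)e^{\lambda B_q(\psi(t))}$ and $a(t)e^{\lambda B_{q'}(\tilde\psi(t))}$. Here $a$ is supported in $[-t_1,t_1]$, $a(0)=1$, and the Lipschitz constant of $a$ is bounded uniformly in $\theta$. When $q'=2$, the second formula has an extra term, because $|X_2|$ replaces $X_2$. For $|u|\leq1$, we have $|\EE e^{u|X_2|}-\EE e^{uX_2}|\leq2\EE e^{-X_2}=2e^{-\lambda/2}$. By Cauchy's estimate, this term contributes $\OO(\lambda e^{-\lambda/2})$ to \eqref{eq:fourier}.

By \eqref{eq:psibounds}, if $t_1$ and $\theta$ are small, then on $[-t_1,t_1]$ both $B_q(\psi)$ and $B_{q'}(\tilde\psi)$ have real part at most $-(1-\gamma)t^2/2$ and derivative $i+\OO(|t|)$. Their difference vanishes for $|t|\leq\theta$ by \eqref{eq:lowfreq}. For $\theta\leq|t|\leq t_1$, it is $\OO(|t|^3)$, with derivative $\OO(t^2)$. The function $d$ in \eqref{eq:fourier} associated with the difference of the main terms thus vanishes on $[-\theta,\theta]$ and satisfies
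\[
|d(t)|+\lambda^{-1/2}|d'(t)|\leq C\lambda^{-1/2}e^{-(1-2\gamma)\lambda t^2/2}.
\]
Hence, for all $\lambda\geq\lambda_0$ and large $\lambda_0$,
\[
\|\cL(D)-\cL(D')\|\leq C\lambda^{-1/2}e^{-(1-2\gamma)\lambda\theta^2/2}\leq C\lambda_0^{-1/2}e^{-(1+\gamma)\ell}\leq\eta,
\]
where $\cL$ denotes the law.

\emph{Step 3: the loss.} Let $Y\sim\QQ_\lambda$ be independent of $J$. The variable $Y+J(\lambda)-\lambda$ has characteristic function $e^{\lambda(\psi(t)-t^2/2)}$. On $[-t_1,t_1]$, the function $B_q(\psi)-\psi+t^2/2$ is $\OO(|t|^3)$, with derivative $\OO(t^2)$. So \eqref{eq:fourier} gives $\|\cL(D)-\cL(Y+J(\lambda)-\lambda)\|\leq C\lambda^{-1/2}$. The variable $(J(\lambda)-\lambda)/\sqrt\lambda$ is centered with variance $(\kappa+\gamma)\theta$. By \eqref{eq:taylor},
\[
\|\cL(D)-\QQ_\lambda\|\leq\phi(1)(\kappa+\gamma)\theta+C\lambda^{-1/2}.
\]
Since $\ell\to\infty$, we have $\lambda_0^{-1/2}=\oo(\theta)$. The bound follows from \eqref{eq:reduce} and $\sqrt2\,\phi(1)=(\pi e)^{-1/2}$.
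\end{proof}

\subsection{Lower bounds}

We attach to each kernel the law of the displacement that it causes. A small loss forces this displacement to be small. A small error forces the two displacement laws to differ by an Airy operator.

Let $\ep=((1+\gamma)\lambda_0)^{-1/2}$ and $\rho=\rho(\lambda_0,\eta)$, and take admissible kernels $T,T'$ whose losses are at most $\rho+\ep$. Compose both with one kernel that nearly reconstructs $\mathscr Q$ from $T\sE_q$. By \eqref{eq:source} and $\eta\leq2\ep$, we obtain real-valued randomizations $D$ of $X_q$ and $D'$ of $X_{q'}$ such that, for $\lambda\geq\lambda_0$,
\begin{equation}\label{eq:DD}
\|\cL(D)-\cL(D')\|\leq\eta,\qquad\max\big\{\|\cL(D)-\QQ_\lambda\|,\ \|\cL(D')-\QQ_\lambda\|\big\}\leq\rho+C\ep.
\end{equation}

Now let the parameter be a random variable $\Lambda$ with the gamma law of shape $1/\ep$ and rate $\ep$. Then $\ep^2\Lambda$ has mean $1$ and variance $\ep$. For each of the three observations $X$, we have $\EE|X-\Lambda|=\OO(1/\ep)$. By Chernoff bounds, the event
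\begin{equation}\label{eq:good}
\big\{\Lambda\geq\lambda_0,\ \ \tfrac12\leq\ep^2X\leq2\big\}
\end{equation}
fails with probability $\OO(e^{-c/\ep})$. Put $\hat\lambda(x)=(1-\ep)x+1/\ep$, which is the approximate posterior mean by Lemma~\ref{lem:posterior}. Define
\[
\xi=\ep\big(\hat\lambda(D)-\hat\lambda(X_q)\big),\qquad\tilde\xi=\ep\big(\hat\lambda(D')-\hat\lambda(X_{q'})\big),
\]
and let $\varphi,\tilde\varphi$ be their characteristic functions.

\begin{lemma}\label{lem:constraints}
The following hold as $\ep\to0$.
\begin{enumerate}
\item[(a)] For fixed $A$, uniformly in $1\leq L\leq A\ep^{-1/3}$,
\[
\big|\varphi(L)-e^{i\beta\ep L^3}\tilde\varphi(L)\big|\leq C\ep L^2+2\eta\,e^{(1+\gamma)L^2/2}.
\]
\item[(b)] If $L\to\infty$, then
\[
1-\re\varphi(L)\leq(1+\oo(1))\,\frac{L^2(\rho+C\ep)}{2\phi(1)},
\]
and the same holds for $\tilde\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=\ep L$ and
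\[
H=\EE\exp\big\{it(\hat\lambda(D)-\Lambda)+\Lambda t^2/2\big\},
\]
and define $H'$ in the same way from $D'$. For $0\leq s\leq t^2$ and small $\ep$,
\[
\EE e^{s\Lambda}=(1-s/\ep)^{-1/\ep}\leq e^{(1+\gamma)s/\ep^2}.
\]
By the Cauchy--Schwarz inequality, the complement of \eqref{eq:good} contributes at most $Ce^{L^2-c/\ep}=\OO(\ep)$ to $\EE e^{\Lambda t^2/2}$. Conditioning on $\Lambda$ and using \eqref{eq:DD}, we get
\[
|H-H'|\leq2\eta\,e^{(1+\gamma)L^2/2}+\OO(\ep).
\]
On the other hand, $D$ and $\Lambda$ are independent given $X_q$. So Lemma~\ref{lem:posterior}(b) gives
\[
H=\EE\big[e^{iL\xi}e^{-i\beta_qX_qt^3}\big]+\OO(\ep L^2)=e^{-i\beta_q\ep L^3}\varphi(L)+\OO(\ep L^2).
\]
The second equality uses $\EE|\ep^2X_q-1|=\OO(\ep^{1/2})$ and $L\leq\ep^{-1/2}$. The analogous formula holds for $H'$, and (a) follows.

(b) Let $\Gamma_s(u)=\PP(|sZ-u|\leq1)$ with $Z$ standard normal, and let $S=\ep\sqrt\Lambda$. For $s\geq\frac12$, the function $s\mapsto\Gamma_s(u)$ is Lipschitz, uniformly in $u$. Lemma~\ref{lem:posterior}(a) and $\EE|X_q-\Lambda|=\OO(1/\ep)$ give
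\[
\PP\big(|\hat\lambda(D)-\Lambda|\leq1/\ep\big)=\EE\,\Gamma_{\ep\sqrt{|X_q|}}(\xi)+\OO(\ep)=\EE\,\Gamma_S(\xi)+\OO(\ep).
\]
The same computation, with $X_2$ in the roles of both $X_q$ and $D$, gives $\EE\,\Gamma_S(0)+\OO(\ep)$. By \eqref{eq:DD},
\[
\EE[\Gamma_S(0)-\Gamma_S(\xi)]\leq\rho+C\ep.
\]
The function $\Gamma_s(0)-\Gamma_s(u)$ is nonnegative, even in $u$ and increasing in $|u|$. It equals $(\phi(1)+\oo(1))u^2$ as $(s,u)\to(1,0)$. Also $\PP(|S-1|>\ep^{1/4})=\OO(\ep)$. Therefore
\[
\EE\min\{\xi^2,4/L^2\}\leq(1+\oo(1))\,(\rho+C\ep)/\phi(1).
\]
It remains to use $1-\cos(L\xi)\leq\frac12L^2\min\{\xi^2,4/L^2\}$. The proof for $\tilde\varphi$ is identical.
\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
Pass to a subsequence along which $\rho\,\ep^{-2/3}$ tends to its lower limit $a$, which is finite by the upper bound. For fixed $\tau>0$, take $L=\tau\ep^{-1/3}$. Lemma~\ref{lem:constraints}(b) gives
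\[
\limsup\,\big(1-\re\varphi(\tau\ep^{-1/3})\big)\leq\frac{a\tau^2}{2\phi(1)},
\]
and likewise for $\tilde\varphi$. By the truncation inequality for characteristic functions, the laws of $\ep^{-1/3}\xi$ and $\ep^{-1/3}\tilde\xi$ are tight. Along a further subsequence they converge, say to $\mu$ and $\nu$. Letting $\tau\to0$ and using Fatou's lemma, we see that both limits have second moment at most $a/\phi(1)$.

Since $\ell\ep^{2/3}\to\infty$, the right-hand side in Lemma~\ref{lem:constraints}(a) tends to $0$ for each $\tau$. Hence $\hat\mu(\tau)=e^{i\kappa\tau^3/3}\hat\nu(\tau)$ for $\tau>0$, and by conjugation for all $\tau$. Rescaling in \eqref{eq:vstar} gives $\mathrm{Var}(\nu)\geq\kappa^{2/3}v_*$. Thus $a\geq\phi(1)\kappa^{2/3}v_*$, which is the claim once $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in (i)]
Let $L_1=\sqrt{2\ell/(1+\gamma)}$. Then $L_1\to\infty$, $\ep L_1^3\to0$ and $\eta\,e^{(1+\gamma)L_1^2/2}\leq2\ep$. The upper bound gives $\rho=\OO(\ep L_1)$. Let $L$ be $L_1$ times a fixed number in $(0,1]$. By Lemma~\ref{lem:constraints}(b),
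\[
|1-\tilde\varphi(L)|^2\leq2(1-\re\tilde\varphi(L))=\OO(\ep L_1^3)=\oo(1).
\]
Lemma~\ref{lem:constraints}(a) then yields
\begin{equation}\label{eq:cubic}
\varphi(L)-\tilde\varphi(L)=i\beta\ep L^3+\oo(\ep L_1^3).
\end{equation}
Every characteristic function satisfies
\[
|\varphi(L+h)-2\varphi(L)+\varphi(L-h)|\leq2(1-\re\varphi(h)).
\]
Take the second difference of \eqref{eq:cubic} at $L=(1-\gamma)L_1$ with step $h=\gamma L_1$, and apply Lemma~\ref{lem:constraints}(b) at $h$. We obtain
\[
6\beta\ep Lh^2\leq(2+\oo(1))\,h^2(\rho+C\ep)/\phi(1).
\]
Since $3\beta=\kappa$ and $L\to\infty$, this gives
\[
\rho\geq(1-\oo(1))\,\kappa\,\phi(1)\,\frac{1-\gamma}{1+\gamma}\sqrt{\frac{2\ell}{\lambda_0}}.
\]
Letting $\gamma\to0$ completes the proof of Theorem~\ref{thm:cost}.
\end{proof}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

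\section{Technical lemmas}

The first lemma bounds the constant in Theorem~\ref{thm:cost}(ii). The second supplies the smoothing densities used in the upper bounds, and the third contains the posterior expansions used in the lower bounds.

\begin{lemma}\label{lem:vstar}
We have $\frac12<2\cdot6^{-2/3}\sin1\leq v_*\leq3$.
\end{lemma}

\begin{proof}
Let $\mu$ be admissible in \eqref{eq:vstar}, centered, with variance $v<\infty$. The two characteristic functions agree to second order at $0$, so both correspond to centered laws with variance $v$. Their values at $t$ therefore lie in the disc with center $1$ and radius $vt^2/2$. For $t^3=6$, these values differ by a rotation of angle $2$ about the origin. This forces $vt^2/2\geq\sin1$.

For the upper bound, let $H(x)=\int_x^\infty\Ai(y)\,\rd y$. Reflect $\Ai$ about any of its zeros and apply Sturm's comparison theorem to the equation $y''=xy$, as in \citet{Makai1952}. This shows that the area of each arch is at most that of the arch to its right, the unbounded arch included. Hence $H\geq0$. For $\re p>0$, we have $\int e^{px}\Ai(x)\,\rd x=e^{p^3/3}$ \citep[Section~9.10]{NIST2010}, so $\int e^{px}H(x)\,\rd x=e^{p^3/3}/p$. Taking $p=1+it$, we find that $e^{x-1/3}H(x)$ is a probability density with characteristic function
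\[
e^{-it^3/3}\cdot\frac{e^{it-t^2}}{1+it}.
\]
The second factor is the characteristic function of a $\mathrm{Normal}(1,2)$ variable minus an independent standard exponential variable. The variance is $3$.
\end{proof}

\begin{lemma}[Airy operators]\label{lem:airy}
Let $|\alpha|\leq1$.
\begin{enumerate}
\item[(a)] We have $|k^\alpha(u)|\leq C\jb{u}^{-6}$. The operator $\cA_\alpha$ maps $\cG$ into itself and preserves the moments of orders $0,1,2$. For $g\in\cG$, the map $\alpha\mapsto\jb{\cdot}^4\cA_\alpha g$ is continuous in the supremum norm.
\item[(b)] There is an even probability density $G\in\cG$, with $G\succ0$, such that $\cA_\alpha G\geq G/2$ for all $|\alpha|\leq1$.
\item[(c)] For $\alpha\in(0,1]$ and $\gamma>0$, there is a centered probability density $f\in\cG$ with $f\succ0$, $\cA_\alpha f\succ0$ and variance at most $(3\alpha)^{2/3}v_*+\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
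(a) The $j$-th derivative of $e^{i\alpha\tau^3}\jb{\tau}^{-2n}$ is $\OO(\jb{\tau}^{2j-2n})$, so its inverse Fourier transform is $\OO(\jb{u}^{-(n-1)})$. The case $n=7$ bounds $k^\alpha$. Writing $\cA_\alpha g^{(j)}$ as in \eqref{eq:airy}, with $7+j$ in place of $7$, shows that it is $\OO(\jb{z}^{-4-j})$. The moments are preserved because $e^{i\alpha\tau^3}=1+\OO(|\tau|^3)$. By dominated convergence, $\alpha\mapsto k^\alpha$ is continuous in $L^1(\jb{u}^4\rd u)$, which gives the last claim.

(b) Let $G_1(z)=\frac2\pi\jb{z}^{-4}$ and $G(z)=A^{-1}G_1(z/A)$. Then $(\cA_\alpha G)(z)=A^{-1}(\cA_{\alpha/A^3}G_1)(z/A)$. By the continuity in (a), it suffices to take $A$ large.

(c) Rescale a nearly optimal law in \eqref{eq:vstar} and convolve it with a narrow Gaussian density. This gives a smooth probability density $f_0$ with $\cA_\alpha f_0\geq0$ and variance less than $(3\alpha)^{2/3}v_*+\gamma$. The function $\omega=\sum_{j\leq14}|f_0^{(j)}|$ is bounded and satisfies $\int\jb{y}^2\omega(y)\,\rd y<\infty$. For $R\geq1$, let $\chi_R=\chi(\cdot/R)$. By \eqref{eq:airy},
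\[
\cA_\alpha(\chi_Rf_0)(z)-\chi_R(z)\cA_\alpha f_0(z)=\int k^\alpha(z-y)\,(1-\partial_y^2)^7\big[(\chi_R(y)-\chi_R(z))f_0(y)\big]\,\rd y.
\]
The integrand is at most $CR^{-1}\jb{z-y}^{-5}\omega(y)\leq C_1R^{-1}G(z-y)\omega(y)$ in absolute value, with $C_1$ independent of $R$. When $|z|>2R$, it vanishes for $|y|>2R$. Let $\omega_R$ be the restriction of $\omega$ to a bounded interval containing $[-2R,2R]$, so long that $G*\omega\leq2\,G*\omega_R$ on $[-2R,2R]$. Then $\cA_\alpha(\chi_Rf_0)\geq-2C_1R^{-1}G*\omega_R$ on all of $\R$. Put
\[
f_R=\chi_Rf_0+6C_1R^{-1}\,G*\omega_R.
\]
Then $f_R\in\cG$ and $f_R\succ0$. By (b), $\cA_\alpha f_R\geq C_1R^{-1}G*\omega_R\succ0$. As $R\to\infty$, the moments of orders $0,1,2$ of $f_R$ converge to those of $f_0$. It remains to take $R$ large, and to normalize and center $f_R$.
\end{proof}

\begin{lemma}[Posterior expansions]\label{lem:posterior}
Let $\Lambda$ have the gamma law of shape $1/\ep$ and rate $\ep$, let $X\sim\PP_{q,\Lambda}$ given $\Lambda$, and let $\hat\lambda(x)=(1-\ep)x+1/\ep$. As $\ep\to0$, the following hold uniformly for $\frac12\leq\ep^2x\leq2$, with $x$ an integer if $q=1$.
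\begin{enumerate}
\item[(a)] $\|\cL(\Lambda\mid X=x)-\mathrm{Normal}(\hat\lambda(x),x)\|=\OO(\ep)$.
\item[(b)] For fixed $A$, uniformly in $\ep\leq t\leq A\ep^{2/3}$,
\[
\EE\big[e^{it(\hat\lambda(x)-\Lambda)+\Lambda t^2/2}\,\big|\,X=x\big]=e^{-i\beta_qxt^3}+\OO(t^2/\ep).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $r=\lambda/x$, the likelihood is proportional to $r^{-d}e^{-xI(r)}$. Here $d=\frac12$ if $q=2$ and $d=0$ otherwise, and for $q=\frac12,1,2$ the function $I(r)$ equals
\[
2(\sqrt r-1)^2,\qquad r-1-\log r,\qquad\frac{(r-1)^2}{2r},
\]
respectively. In all cases $I'(r)=(1-r^{-q})/q$, $I(1+s)=s^2/2+\OO(|s|^3)$ near $s=0$, and $I(1+s)\geq c\min\{s^2,|s|\}$ for $s>-1$. With $n=1/\ep-d$, the posterior density of $\Lambda/x$ is proportional to $r^{n-1}e^{-x(I(r)+\ep r)}$.

(a) Put $r=1+u/\sqrt x$ and $a=(\hat\lambda(x)-x)/\sqrt x=\OO(1)$, and normalize the last expression to equal $1$ at $u=0$. For $|u|\leq\ep^{-1/4}$, it equals
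\[
e^{au-u^2/2}\big(1+\OO(\ep(1+|u|^3))\big).
\]
For all $u$, it is at most $\exp(C|u|-c\min\{u^2,|u|\sqrt x\})$, so the remaining range contributes $\OO(\ep)$. This proves (a).

(b) For $b$ near $0$, let $Z(b)=\int_0^\infty r^{n-1}e^{-x(I(r)+br)}\,\rd r$ and $r_b=(1+qb)^{-1/q}$. For real $b$,
\[
I(r_bu)+b\,r_bu=\Psi_q(b)+r_b^{1-q}I(u),\qquad u>0.
\]
Indeed, both sides have the same derivative in $u$. At $u=1$, both vanish for $b=0$ and have derivative $r_b$ in $b$. A change of variables gives
\begin{equation}\label{eq:Z}
Z(b)=r_b^{\,n}\,e^{-x\Psi_q(b)}\,V(r_b^{1-q}),\qquad V(z):=\int_0^\infty u^{n-1}e^{-xzI(u)}\,\rd u.
\end{equation}
By analytic continuation, \eqref{eq:Z} holds on a fixed complex disc around $b=0$. Since $n=\OO(\sqrt x)$, the bounds on $I$ give $V(1)\geq cx^{-1/2}$ and, for $|z-1|\leq\frac12$,
\[
|V(z)-V(1)|\leq|z-1|\int_0^\infty u^{n-1}\,xI(u)\,e^{-xI(u)/2}\,\rd u\leq C|z-1|\,x^{-1/2}.
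\]
Hence $V(r_b^{1-q})=V(1)(1+\OO(|b|))$.

Now take $b=\ep+it-t^2/2=\OO(t)$. The conditional expectation in (b) equals $e^{it\hat\lambda(x)}Z(b)/Z(\ep)$. From $\log r_b=-b+\OO(|b|^2)$ and \eqref{eq:Psi},
\begin{align*}
n(\log r_b-\log r_\ep)&=-it/\ep+\OO(t^2/\ep),\\
\Psi_q(b)-\Psi_q(\ep)&=i(1-\ep)t+i\beta_qt^3+\OO(\ep t^2+t^4).
\end{align*}
Finally, $x(\ep t^2+t^4)=\OO(t^2/\ep)$ and $t\leq t^2/\ep=\oo(1)$. Substituting into \eqref{eq:Z} proves (b).
\end{proof}

\end{document}
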